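# THE EXACT PRICE OF CONFIDENCE CALIBRATION UNDER EVERY LABEL SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrated confidence score usually stops being calibrated when class proportions change. Existing remedies take the target label distribution as given or extract information from unlabeled target data. This paper asks how much that information is worth. We compare two worst-case decision risks: that of a single predictor whose confidence is exactly calibrated under every label shift, and that of an oracle that is told the target label distribution. For every concave nondecreasing loss, any number of classes and arbitrary class-conditional distributions, the first is at most four times the second. For every Lipschitz loss, we determine the exact worst ratio in the limit of small oracle risk. It is $2-a$ for rejection at cost $a$ and $(7+\sqrt{13})/6$ for the clipped Brier score, and its supremum over losses is 3. One predictor can serve all rejection costs within an absolute constant, whereas serving all losses with $K$ classes costs a factor of order $K$.

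## 1 INTRODUCTION

Confidence scores matter because people act on them. A diagnostic system may release a confident prediction, order a cheap test for a doubtful one, and refer the rest to a physician. For this to work, the confidence must be *calibrated*, meaning that it equals the probability that the predicted class is correct (Guo et al., 2017). It must also be informative, since a constant score can be calibrated without helping anyone decide which cases to refer.

Label shift, a change of class proportions with the class-conditional distributions held fixed, generally destroys calibration. Remedies fall into two groups. The first reweights by a known or estimated target label distribution (Lipton et al., 2018; Podkopaev & Ramdas, 2021; Sun et al., 2023; Popordanoska et al., 2024). The second is represented by TLFCC (Anonymous, n.d.), which argues that predicted-class confidence can be calibrated without that distribution and uses target confidence histograms instead.

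This leaves a quantitative question. *If calibration can do without the target label distribution, how much worse do the resulting decisions have to be?* We study the most demanding version, in which the predictor sees no target data and must be exactly calibrated whatever the shift. The answer is a small constant. The contributions are:

- A construction that is calibrated under every label shift, with worst-case risk at most four times the oracle's. It needs no identifiability, invertibility or separation condition (Theorems 1 and 2).
- A formula, with matching upper and lower bounds, for the exact price of every Lipschitz loss at small oracle risk (Theorem 3).
- A separation when the loss is not known in advance. All rejection thresholds together cost a constant, while all losses together cost between $K/2$ and $2K$ (Theorem 4).

## 2 BACKGROUND AND RELATED WORK

Let $X$ take values in a measurable space and let $Y\in\{1,\dots,K\}$, with $K\ge2$. Write $P_k$ and $E_k$ for probability and expectation given $Y=k$. A label distribution $q$ defines the target domain $Q_q=\sum_kq_kP_k$, with expectation $E_q$.

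A *predictor* is a possibly randomized map from $X$ to a label $\hat Y\in\{1,\dots,K\}$ and a confidence $\hat S\in[0,1]$. We work with the error indicator $W=\mathbf 1\{\hat Y\ne Y\}$ and the reported error probability $U=1-\hat S$.

### 2.1 Confidence Calibration and Decision Risk

**Definition 1. (Calibration)** *A predictor is calibrated under $q$ if $E_q[W\mid U]=U$ almost surely.*

**Definition 2. (Loss)** *A loss is a continuous, concave, nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. An action for $\varphi$ is a pair $b,c\ge0$ with $b+cu\ge\varphi(u)$ for all $u$. We write $d=b+c$ and $h(u)=\varphi(u)/u$.*

An action costs $b$ if the label is right and $d$ if it is wrong. Thus $\varphi(u)$ is the least expected cost at error probability $u$, and a user of a calibrated predictor incurs risk $E_q\varphi(U)$. For example, $\varphi(u)=\min(u,a)$ describes rejection at cost $a$ (Chow, 1970). Concavity makes $h$ nonincreasing.

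An oracle that knows $q$ predicts the Bayes label and reports $U_q=1-\max_kQ_q(Y=k\mid X)$. Its risk and its worst-case risk are

$$R_\varphi(q)=E_q\varphi(U_q),\qquad R_\varphi=\sup_qR_\varphi(q).$$

### 2.2 Calibration Under Every Label Shift

**Definition 3. (Shift-Proof Predictor)** *A predictor is shift-proof if it is calibrated under every $q$. The best worst-case risk of such a predictor is*

$$V_\varphi=\inf_{\text{shift-proof}}\ \max_kE_k\varphi(U).$$

By linearity in $q$, a predictor is shift-proof exactly when

$$E_k[Wf(U)]=E_k[Uf(U)]\quad\text{for all }k\text{ and all measurable }f\ge0.\tag{1}$$

Calibration on any nonempty open set of label distributions already forces Eq. 1. A uniformly random label with confidence $1/K$ satisfies it, and we call this the *trivial predictor*. The issue is therefore the size of $V_\varphi/R_\varphi$, which is at least 1 (Appendix A).

Eq. 1 is not a new requirement. It defines a conditional confidence procedure whose coefficient is the same under every hypothesis (Kiefer, 1976; 1977). The closest earlier work is Brown (1978), who studied admissibility and identified admissible procedures of this kind for two hypotheses. Rava & Gang (2026) control both class-conditional error rates among accepted predictions, also for two classes. Eq. 1 is furthermore an instance of multi-domain calibration (Wald et al., 2021) and of multicalibration with label-dependent groups (Wu et al., 2024).

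Without a calibration requirement, the minimax theorem attains $R_\varphi$ (Grünwald & Dawid, 2004), but the resulting predictor can be miscalibrated away from the least favorable distribution (Verma et al., 2024). To our knowledge, the cost of restoring exact calibration has not previously been bounded by a universal constant or determined exactly.

The TLFCC paper observes that each target calibration curve mixes shift-invariant class-conditional curves (its Theorems 4 and 5). Eq. 1 asks that all these curves be the diagonal. We do not use its Theorem 2, which treats the law of $\hat S$ given $\{Y\ne k,\hat Y=k\}$ as invariant. For $K\ge3$ that law mixes several classes with weights depending on $q$, so it generally changes.

## 3 METHOD

This section takes three steps: 1) turning a rule into a shift-proof predictor; 2) bounding the cost for every loss; 3) finding the exact cost.

### 3.1 Calibration by Padding

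Consider a randomized rule that outputs a provisional label $\hat Y_0$ and a *level* $G$, which is the error rate we hope to certify. Assume that $G$ takes finitely many values in $[g_0,1]$, where $g_0>0$ is called the *floor*. Put $W_0=\mathbf 1\{\hat Y_0\ne Y\}$ and define the *load*

$$\Lambda=\frac{W_0}{G}+(1-W_0)\mathbf 1\{G>g_0\}.$$

**Theorem 1. (Padding)** *If $E_k\Lambda\le1$ for all $k$, there are a shift-proof predictor and a number $\rho\in[0,1]$ such that, for every loss $\varphi$ and every $k$,*

$$E_k\varphi(U)\le\varphi(g_0)+E_k[\Lambda\varphi(G);G>g_0]+\rho\,E_k[\Lambda\varphi(G);G=g_0].\tag{2}$$

*If all levels above $g_0$ are at least $\tau>0$, then*

$$\rho\le\max_j\frac{P_j(W_0=1)}{\tau\,P_j(W_0=0,\,G=g_0)}\tag{3}$$

*whenever the denominators are positive. The proof is in Appendix B.*

**Remark on Theorem 1:** An error at level $g$ must be diluted by $1/g-1$ correct predictions from the same true class. We take these from the floor. The true class is unobserved, so moving predictions of one label also moves errors of other classes, which then need padding themselves. A fixed point settles all these demands together.

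Inequalities of the form $E_k[W/U]\le1$ are known consequences of conditional validity (Grünwald, 2023), and Theorem 1 is a partial converse with a cost bound. Randomized post-processing to equalize error rates is familiar from Hardt et al. (2016) and Pleiss et al. (2017), where the groups are observed.

### 3.2 A Guarantee for Every Loss

**Theorem 2. (Universal Price)** *For every $K$, all class-conditional distributions and every loss,*

$$R_\varphi\le V_\varphi\le4R_\varphi .$$

*The proof is in Appendix C.*

**Remark on Theorem 2:** Start from the uncalibrated minimax decision rule, and assign action $(b,c)$ the level $b/d$, subject to a floor. Each correct prediction above the floor then costs at most $2b$, and each error costs at most $2d$ including its padding. These costs total at most $2R_\varphi$, and the floor costs at most another $2R_\varphi$.

**Empirical Computation:** Let $X$ be a fixed summary with $M$ values, such as a predicted class and a confidence bin, and suppose $\varphi'(0)\le1$. Given $n$ independent source examples per class, apply Theorem 2 to the empirical laws $\hat P_k$.

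The $\ell_1$ error of each $\hat P_k$ has mean at most $\sqrt{M/n}$. By McDiarmid's inequality, with probability at least $1-\delta$ all these errors are at most

$$\epsilon=\sqrt{M/n}+\sqrt{2\ln(K/\delta)/n}.$$

On this event, the expected calibration error $\sup_{|f|\le1}E_q[(W-U)f(U)]$ is at most $\epsilon$ for all $q$ simultaneously, because it vanishes under the empirical laws. Both $\varphi$ and the costs of its supporting lines lie in $[0,1]$, so the predictor's risk and the oracle's risk each move by at most $\epsilon/2$. The worst-case risk is therefore at most $4R_\varphi+3\epsilon$.

### 3.3 The Exact Price

Let $\varphi$ be a nonzero Lipschitz loss, scaled so that $\varphi'(0)=1$, and set $h(0)=1$. Let $\mathcal T$ be the set of actions with $b>0$ whose line touches $\varphi$ at a point of $(0,1)$. These actions satisfy $0<d\le1$. Define

$$\beta(b,c)=\min_\nu\max\left\{\frac1b\int\varphi\,d\nu,\ \frac1d\int h\,d\nu\right\},\qquad \kappa(\varphi)=1+\sup_{(b,c)\in\mathcal T}(1-d)\,\beta(b,c),\tag{4}$$

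where $\nu$ ranges over probability measures on $[0,1]$ and an empty supremum is 0.

**Theorem 3. (Exact Price)** *With the supremum taken over all $K$ and all class-conditional distributions,*

$$\lim_{r\downarrow0}\ \sup\left\{\frac{V_\varphi}{R_\varphi}:0<R_\varphi\le r\right\}=\kappa(\varphi).$$

*The proof is in Appendix D.*

**Remark on Theorem 3:** The leading 1 in Eq. 4 pays for the floor, since one class's errors limit the confidence available to other classes. Once paid for, the floor can absorb a fraction $d$ of the inputs assigned to action $(b,c)$ at no further cost. The remaining fraction $1-d$ receives a level drawn from $\nu$. High levels make correct predictions expensive and low levels make padding expensive, and $\beta$ is the best compromise.

## 4 WORST-CASE DATASETS

The lower bound in Theorem 3 comes from explicit finite distributions. Fix $(b,c)\in\mathcal T$, an integer $m\ge1$ and a small $r>0$. There are $2m+2$ classes $A_0,\dots,A_m,D_0,\dots,D_m$, and the inputs are $z,x_0,\dots,x_m,y_0,\dots,y_m$.

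Table 1: Class-conditional probabilities. Inputs not listed have probability zero.

| Class | Rare input | Remaining mass |
|---|---|---|
| $A_0$ | $z$, with probability $r/b$ | $x_0$ |
| $A_i$, $1\le i\le m$ | $z$, with probability $r/d$ | $x_i$ |
| $D_i$, $0\le i\le m$ | $x_i$, with probability $r$ | $y_i$ |

Predict $A_i$ at $x_i$ and $D_i$ at $y_i$, using action $(0,1)$. Predict $A_0$ at $z$, using action $(b,c)$. Every class pays exactly $r$, so $R_\varphi\le r$.

A shift-proof predictor pays twice. Class $D_i$ forces it to report an average error probability of about $r$ or more at $x_i$, which uses up the budget of $A_i$. The ambiguity at $z$ must then be paid for as well.

## 5 RESULTS

We evaluate the price for particular losses and then drop the assumption that the loss is known. All results are analytical.

### 5.1 Prices of Particular Losses

**Corollary 1.** *The values in Table 2 hold, and $\sup_\varphi\kappa(\varphi)=3$. The proof is in Appendix E.*

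Table 2: Exact prices. The last column is the factor $1/\varphi(1)$ guaranteed by an equalized minimax classifier with constant confidence.

| Decision problem | $\varphi(u)$ | $\kappa(\varphi)$ | Constant confidence |
|---|---|---|---|
| Error rate | $u$ | $1$ | $1$ |
| Rejection at cost $a\in(0,1)$ | $\min(u,a)$ | $2-a$ | $1/a$ |
| Brier score of $\max(\hat S,\frac12)$ | $v(1-v)$, $v=\min(u,\frac12)$ | $(7+\sqrt{13})/6\approx1.768$ | $4$ |
| Cheap imperfect check | $\min(u,t^2+tu)$ | $\to3$ as $t\downarrow0$ | $\to\infty$ |

In the last row, a check costs $t^2$ and misses a fraction $t$ of the errors. Two actions therefore suffice to approach the largest possible price.

### 5.2 One Predictor for Many Losses

**Theorem 4. (Unknown Loss)** *For all class-conditional distributions:*

*(i) One shift-proof predictor satisfies $\max_kE_k\varphi(U)\le18R_\varphi$ for all rejection losses $\varphi(u)=\min(u,a)$, $0<a\le1$.*

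*(ii) One shift-proof predictor satisfies $\max_kE_k\varphi(U)\le2KR_\varphi$ for all losses.*

*For each $K$, statement (ii) fails for some class-conditional distributions if $2K$ is replaced by a number below $K/2$. The proof is in Appendix F.*

**Remark on Theorem 4:** The lower bound uses only weighted sums of rejection losses. This is consistent with (i) because the least favorable label distribution changes with the threshold.

## 6 DISCUSSION

**Why Predicted-Class Confidence:** The results depend on calibrating the single event $\hat Y=Y$ given $\hat S$. If calibration were also conditional on $\hat Y$, a target concentrated on class $k$ would force $\hat S=\mathbf 1\{\hat Y=k\}$. This cannot hold for all $k$ when the $P_k$ are mutually absolutely continuous.

**Why Labels May Change:** Suppose $K=2$, $P_1=P_2$, and a classifier always predicts class 1. Its target accuracy is $q_1$, about which unlabeled data say nothing. A guarantee for all distributions must therefore allow the label to be revised.

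**Limitations and Future Work:** Our predictors randomize, and the guarantee compares worst cases. On a favorable target, adaptation can do much better. Indeed, the oracle's risk is zero when only one class occurs. The logarithmic loss, clipped like the Brier score above, is covered by Theorem 2 but not by Theorem 3. The best constant over all losses and all risk levels lies in $[3,4]$ and is not determined here, nor is the exact price for fixed $K$. The constant 18 has not been optimized.

## 7 CONCLUSION

For calibrated predicted-class confidence, knowing the target label distribution improves worst-case decision risk by at most a factor of four, however many classes there are. For Lipschitz losses at small risk, the exact factor is given by Eq. 4 and is at most three. What can cost a factor of order $K$ is not knowing, in addition, how the confidence will be used.

## REFERENCES

Anonymous. Target label-free confidence calibration under label shift. Manuscript under review, n.d.

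L. D. Brown. A contribution to Kiefer's theory of conditional confidence procedures. *Annals of Statistics*, 6(1):59–71, 1978.

Yu. A. Brudnyi and N. Ya. Krugljak. *Interpolation Functors and Interpolation Spaces I*. North-Holland, 1991.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 1970.

P. Grünwald. The e-posterior. *Philosophical Transactions of the Royal Society A*, 381(2247), 2023.

P. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4), 2004.

C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. *ICML*, 2017.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

J. Kiefer. Admissibility of conditional confidence procedures. *Annals of Statistics*, 4(5), 1976.

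J. Kiefer. Conditional confidence statements and confidence estimators. *Journal of the American Statistical Association*, 72, 1977.

Z. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

A. Podkopaev and A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. *UAI*, 2021.

T. Popordanoska, G. Radevski, T. Tuytelaars, and M. B. Blaschko. LaSCal: Label-shift calibration without target labels. *NeurIPS*, 2024.

B. Rava and B. Gang. Neyman-Pearson classification with indecisions: Simultaneous control of selective type I and type II errors. arXiv:2610.04233, 2026.

Z. Sun, D. Song, and A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023.

R. Verma, V. Fischer, and E. Nalisnick. On calibration in multi-distribution learning. arXiv:2412.14142, 2024.

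Y. Wald, A. Feder, D. Greenfeld, and U. Shalit. On calibration and out-of-domain generalization. *NeurIPS*, 2021.

J. Wu, J. Liu, P. Cui, and Z. S. Wu. Bridging multicalibration and out-of-distribution generalization beyond covariate shift. arXiv:2406.00661, 2024.

## APPENDIX

## A DECISION-THEORETIC BACKGROUND

The facts in this appendix are standard. Given $X$ and the output of any rule, the error probability under $q$ is at least $U_q$. Hence a rule that chooses labels and actions for $\varphi$ satisfies $R_\varphi\le\max_kE_k[b+cW_0]$.

Similarly, a predictor calibrated under $q$ has $U\ge E_q[U_q\mid U]$. Monotonicity and Jensen's inequality give $E_q\varphi(U)\ge R_\varphi(q)$, so $V_\varphi\ge R_\varphi$.

Let $\bar P$ be the law of $X$ under the uniform label distribution.

**Lemma 1.** *For a finite set of actions with lower envelope $\psi(u)=\min(b+cu)$, some rule choosing a label and an action satisfies $E_k[b+cW_0]\le\sup_qE_q\psi(U_q)$ for all $k$.*

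*Proof.* Randomized rules form a convex, weak-* compact subset of a finite power of $L^\infty(\bar P)$. Their risk vectors therefore form a compact convex subset of $\mathbb R^K$. Under $q$ the least risk is $E_q\psi(U_q)$. Apply the minimax theorem. □

**Lemma 2.** *Every sequence of shift-proof predictors has a subsequence along which, for all $k$ and all losses, $E_k\varphi(U)$ converges to its value for a single shift-proof predictor. In particular, $V_\varphi$ is attained.*

*Proof.* Let $\eta=(dP_k/d\bar P)_k\in[0,K]^K$. The laws of $(\eta(X),\hat Y,U)$ under $\bar P$ live on a compact space and share their first marginal. Take a weak subsequential limit and condition on its first coordinate to obtain a predictor. For continuous $F$, the expectations $E_kF(\hat Y,U)=E_{\bar P}[\eta_kF(\hat Y,U)]$ converge. Thus the risks converge, and Eq. 1 holds in the limit for continuous $f$, hence for all measurable $f\ge0$. □

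## B PROOF OF THEOREM 1

**Step 1: padding.** Let $\Gamma$ be the set of levels above $g_0$. Put $t_{kj}=P_k(\hat Y_0=j,G=g_0)$ and $e_k(g)=P_k(W_0=1,G=g)$. The hypothesis $E_k\Lambda\le1$ is equivalent to

$$E_k[W_0(1/G-1)]\le t_{kk}.$$

Consider arrays $\pi_j(g)\ge0$, $g\in\Gamma$, with $|\pi_j|:=\sum_g\pi_j(g)\le1$. When the output is $(j,g_0)$, change its level to $g$ with probability $\pi_j(g)$. Call the new level $G'$. The error masses of class $k$ become

$$e_k^\pi(g)=e_k(g)+\sum_{j\ne k}t_{kj}\pi_j(g)\quad(g\in\Gamma),\qquad e_k^\pi(g_0)=\sum_{j\ne k}t_{kj}(1-|\pi_j|).$$

Since $G'\ge G$, every such array satisfies

$$\sum_{g\in\Gamma\cup\{g_0\}}(1/g-1)\,e_k^\pi(g)\le t_{kk}.\tag{5}$$

Define $(T\pi)_k(g)=(1/g-1)e_k^\pi(g)/t_{kk}$, with value 0 if $t_{kk}=0$. By Eq. 5, $T$ maps the set of arrays into itself. It is continuous and order-preserving, so its iterates from zero increase to a fixed point $\pi$. There,

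$$t_{kk}\pi_k(g)=(1/g-1)\,e_k^\pi(g)\qquad(g\in\Gamma).\tag{6}$$

If $t_{kk}=0$, both sides vanish by Eq. 5.

The left side of Eq. 6 is the correct mass added to level $g$. Subtracting these equations from Eq. 5 shows that the correct mass left at the floor, $t_{kk}(1-|\pi_k|)$, is at least $(1/g_0-1)e_k^\pi(g_0)$. Therefore $P_k(W_0=1\mid G'=g)\le g$ at every level of positive probability.

For $g\in\Gamma$, Eq. 6 also gives $P_k(G'=g)=P_k(W_0=0,G=g)+e_k^\pi(g)/g$. Hence

$$E_k\varphi(G')\le\varphi(g_0)+E_k[\Lambda\varphi(G);G>g_0]+\sum_{j\ne k}t_{kj}\sum_{g\in\Gamma}\pi_j(g)h(g).$$

Set $\rho=\max_j|\pi_j|$. The last term is at most $\rho\,h(g_0)P_k(W_0=1,G=g_0)$, which is the last term of Eq. 2. Summing Eq. 6 gives $t_{jj}|\pi_j|\le P_j(W_0=1)/\tau$, which proves Eq. 3.

**Step 2: exact calibration.** Fix a level $g$ for which $J=\{k:P_k(G'=g)>0\}$ is nonempty. Consider randomized relabelings of $\hat Y_0$ into $J$. For $k\in J$, let $s_k$ be the resulting accuracy under $P_k(\cdot\mid G'=g)$.

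Let $v$ be the largest attainable value of $\min_{k\in J}s_k$. Step 1 gives $v\ge1-g$. By compactness, choose among the maximizers one that minimizes $\sum_ks_k$, and put $J_0=\{j:s_j=v\}$.

Suppose $s_k>v$ for some $k$. There are two cases.

- Some class $j\in J_0$ almost never receives label $k$ at this level. Changing a small fraction of the labels $k$ to $j$ lowers $s_k$ and leaves the other accuracies unchanged. This contradicts minimality of the sum.
- Every class in $J_0$ receives label $k$ with positive probability. Spreading a small fraction of the labels $k$ uniformly over $J_0$ raises the minimum. This contradicts maximality of $v$.

So all $s_k$ equal $v$. At this level, use this relabeling and report $U=1-v\le g$. Doing so at every level makes $U$ a function of $G'$ with $E_k[W\mid G']=U$ for all $k$. The predictor is shift-proof, and $\varphi(U)\le\varphi(G')$. □

## C PROOF OF THEOREM 2

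The lower bound is in Appendix A. Fix $\varepsilon>0$ and put $r=R_\varphi+\varepsilon$. If $\varphi(1)<r$, the trivial predictor has risk below $r$. So assume $\varphi(1)\ge r$, in which case every action has $d\ge r$.

On $[0,1]$, $\varphi$ is the infimum of its supporting lines at interior points. By compactness, finitely many of them have envelope at most $\varphi+\varepsilon$. Lemma 1 gives a rule with $E_k[b+cW_0]\le r$ for all $k$.

Assign each action the number $g=\max(b,r)/d\in(0,1]$. Then

$$\varphi(g)\le b+cg\le2\max(b,r),\qquad h(g)\le2d.$$

Some action has $b\le r$. Let $g_0$ be the largest $g$ among such actions, and set $G=\max(g,g_0)$. Then $\varphi(g_0)\le2r$, and $G>g_0$ implies $b>r$ and $G=g$. Consequently:

- On $\{W_0=1\}$, we have $\Lambda\le d/r$ and $\Lambda\varphi(G)=h(G)\le2d$.
- On $\{W_0=0\}$, we have $\Lambda\le b/r$ and $\Lambda\varphi(G)\le2b$.

Thus $E_k\Lambda\le1$ and $E_k[\Lambda\varphi(G)]\le2r$. Theorem 1 gives $V_\varphi\le4r$. Let $\varepsilon\downarrow0$. □

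## D PROOF OF THEOREM 3

### D.1 Upper Bound

Write $\kappa=\kappa(\varphi)$ and fix $\varepsilon>0$. The only possible supporting line with $b=0$ is the action $(0,1)$, and $u\le(1+\varepsilon)\varphi(u)$ near zero. By compactness away from zero, this action and finitely many members of $\mathcal T$ have envelope at most $(1+\varepsilon)\varphi$.

For each chosen member of $\mathcal T$, continuity of $\varphi$ and $h$ gives a probability measure $\nu$ with finite support in $(0,1]$ such that

$$(1-d)\int\varphi\,d\nu\le(\kappa-1+\varepsilon)\,b,\qquad(1-d)\int h\,d\nu\le(\kappa-1+\varepsilon)\,d.\tag{7}$$

Choose $\tau\in(0,1)$ below all these support points and all the chosen positive values of $b$. These choices, and the constants in $O(\cdot)$ below, depend only on $\varphi$ and $\varepsilon$.

Put $r=(1+\varepsilon)R_\varphi$ and $g_0=(1+\varepsilon)r$, and suppose $R_\varphi>0$ is small enough that $g_0<\tau$. Lemma 1 gives a rule with $E_k[b+cW_0]\le r$. When it selects $(b,c)$, set $G=g_0$ with probability $d$, and otherwise draw $G$ from the corresponding $\nu$. The action $(0,1)$ always goes to the floor. Since $d\ge\varphi(1)$,

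$$P_k(W_0=1,G=g_0)=E_k[dW_0]\le r,\qquad P_k(G>g_0)\le\frac r\tau,\qquad P_k(W_0=1)\le\frac r{\varphi(1)}.$$

Hence $E_k\Lambda\le(1+\varepsilon)^{-1}+r/\tau^2\le1$ for small $r$, and Eq. 3 gives $\rho=O(r)$. By Eq. 7,

$$E_k[\Lambda\varphi(G);G>g_0]\le(\kappa-1+\varepsilon)\,E_k[b(1-W_0)+dW_0]\le(\kappa-1+\varepsilon)r.$$

Also $\varphi(g_0)\le(1+\varepsilon)r$ and $E_k[\Lambda\varphi(G);G=g_0]\le r$. Eq. 2 now gives

$$V_\varphi\le\big(\kappa+2\varepsilon+O(r)\big)(1+\varepsilon)R_\varphi.$$

Let $r\downarrow0$ and then $\varepsilon\downarrow0$.

### D.2 Lower Bound

If $\mathcal T$ is empty, $V_\varphi\ge R_\varphi$ suffices. Otherwise fix $(b,c)\in\mathcal T$, $m\ge1$ and $\tau\in(0,1)$, and use Table 1. Constants in $O(\cdot)$ may depend on these choices. Take an optimal shift-proof predictor. By Theorem 2, each class has risk at most $4r$.

**The floor.** Fix $0\le i\le m$ and let $C=\{\hat Y=A_i,\ U\le\tau\}$. We have

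$$P_{A_i}(W=1)=E_{A_i}U\le4r/\varphi(1),\qquad P_{A_i}(U>\tau)\le4r/\varphi(\tau).$$

Therefore $p:=\Pr(C\mid X=x_i)=1-O(r)$.

For class $D_i$, the event $C$ is an error. Eq. 1 shows that errors with $U=0$ have probability zero and that $E_{D_i}[W/U;U>0]\le1$. Thus $E[\mathbf 1_C/U\mid x_i]\le1/r$. By Cauchy–Schwarz, $E[U\mathbf 1_C\mid x_i]\ge rp^2$. Since $\varphi(u)\ge h(\tau)u$ on $[0,\tau]$,

$$E_{A_i}[\varphi(U);U\le\tau]\ge\big(h(\tau)-O(r)\big)r.\tag{8}$$

In particular $V_\varphi>0$ for small $r$, so $0<R_\varphi\le r$.

**The shared input.** Let $\mu$ be the law of $U$ given $X=z$, and let $\theta=\mu([0,\tau])$. For class $A_0$, Eq. 8 gives

$$\frac{V_\varphi}r\ge h(\tau)-O(r)+\frac1b\int_{(\tau,1]}\varphi\,d\mu.\tag{9}$$

Choose $i\in\{1,\dots,m\}$ with $\Pr(\hat Y=A_i\mid z)\le1/m$. By Eq. 1, $E_{A_i}[\varphi(U);U\in I]=E_{A_i}[Wh(U);U\in I]$ for every interval $I$. Counting only errors at $z$, and using $h\le1$, we obtain

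$$E_{A_i}[\varphi(U);U\le\tau]\ge\frac rd\Big(h(\tau)\theta-\frac1m\Big),\qquad E_{A_i}[\varphi(U);U>\tau]\ge\frac rd\Big(\int_{(\tau,1]}h\,d\mu-\frac1m\Big).$$

Together with Eq. 8, these give

$$\frac{V_\varphi}r\ge h(\tau)\max\Big(1,\frac\theta d\Big)+\frac1d\int_{(\tau,1]}h\,d\mu-\frac2{md}-O(r).\tag{10}$$

**Combining the two classes.** Let $\sigma$ be the restriction of $\mu$ to $(\tau,1]$ plus an atom of mass $(\theta-d)_+$ at zero. Its total mass is at least $1-d$. Use $\varphi(0)=0$, $h(0)=1$ and $\max(1,\theta/d)=1+(\theta-d)_+/d\le1/d$. Eqs. 9 and 10 then yield

$$\frac{V_\varphi}{R_\varphi}\ge\frac{V_\varphi}r\ge1+\max\left\{\frac1b\int\varphi\,d\sigma,\ \frac1d\int h\,d\sigma\right\}-\frac{1-h(\tau)}d-\frac2{md}-O(r).$$

By Eq. 4, the maximum is at least $(1-d)\beta(b,c)$. Let $r\downarrow0$, then $m\to\infty$ and $\tau\downarrow0$, and take the supremum over $\mathcal T$. □

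## E PROOF OF COROLLARY 1

**Error rate.** The set $\mathcal T$ is empty, so $\kappa=1$.

**Rejection.** The members of $\mathcal T$ have $0\le c<1$, $b=a(1-c)$ and $d=a+c(1-a)\ge a$. The measure with mass $c$ at 0 and mass $1-c$ at 1 shows $\beta\le1$. At $c=0$ we have $h\ge a=d$, so $\beta=1$. Hence $\kappa=2-a$.

**Brier score.** The members of $\mathcal T$ have $b=v^2$ and $d=(1-v)^2$, with $0<v\le1/2$. The function $3\varphi(g)+h(g)$ equals $1+2g-3g^2$ for $g\le1/2$ and $3/4+1/(4g)$ otherwise. It is at least 1, so $\beta\ge1/(3b+d)$. Equality is attained by putting mass $4b/(3b+d)$ at 1 and the rest at 0. Therefore

$$\kappa=1+\max_{0<v\le1/2}\frac{2v-v^2}{4v^2-2v+1}.$$

The derivative has the sign of $1-v-3v^2$. The maximum is at $v=(\sqrt{13}-1)/6$ and equals $(1+\sqrt{13})/6$.

**The supremum.** For any member of $\mathcal T$, the point $g=b/d$ has $\varphi(g)\le2b$ and $h(g)\le2d$. Thus $\beta\le2$ and $\kappa\le3$.

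For the imperfect check with $t\le1/5$, take $(b,c)=(t^2,t)$, so that $d\le1/4$. Where $\varphi(g)=g$, we have $h(g)/d\ge4$. Elsewhere,

$$\frac{\varphi(g)}b+\frac{h(g)}d\ge\frac cd\Big(2+\frac{cg}b+\frac b{cg}\Big)\ge\frac{4c}d.$$

So $\beta\ge2c/d=2/(1+t)$, and $\kappa\ge1+2(1-t-t^2)/(1+t)\to3$.

**Constant confidence.** By Lemma 1 and Step 2 of Appendix B, some classifier has the same error rate $e\le\sup_qE_qU_q$ in every class. Reporting $U=e$ has risk $\varphi(e)\le e\le R_\varphi/\varphi(1)$. □

## F PROOF OF THEOREM 4

### F.1 All Rejection Costs

Fix $\varepsilon>0$. For $a>0$, put $F(a)=R_{\min(\cdot,a)}+\varepsilon$ and $w(a)=F(a)/a$. The function $F$ is bounded and nondecreasing, and $w$ decreases from $\infty$ to 0. These monotonicities make both continuous.

Choose $a_0$ with $w(a_0)=1/5$. Then $\min(a,a_0)\le5F(a)$ for all $a$. If $a_0\ge1$, the trivial predictor has risk at most $5F(a)$ for every $a\le1$. So assume $a_0<1$.

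We use the standard discretization of quasi-concave functions from interpolation theory (Brudnyi & Krugljak, 1991). Write $F_j=F(a_j)$ and $w_j=w(a_j)$. Let $a_j$ be the least $a$ such that

$$F(a)\ge2F_{j-1}\quad\text{and}\quad w(a)\le w_{j-1}/2.$$

At $a_j$, at least one of these is an equality. At the first index $J$ for which no such $a$ exists, we have $F<2F_{J-1}$ everywhere. Set $a_J=\infty$ and $F_J=2F_{J-1}$.

For $j<J$, apply Lemma 1 to the actions $(0,1)$ and $(a_j,0)$. This gives a rule that, in every class, accepts a wrong label with probability at most $F_j$ and rejects with probability at most $w_j$. For $j=J$, the single action $(0,1)$ gives a rule that never rejects and errs with probability at most $F_J$.

Use the label of the first rule that accepts, and call its index $I$. Set $G=g_0=a_0$ if $I=0$, and $G=\min(1,F_j/w_{j-1})>g_0$ if $I=j\ge1$. Above the floor, $\Lambda=1+W_0(1/G-1)$. Hence

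$$E_k[\Lambda;I=0]\le\tfrac15,\qquad E_k[\Lambda;I=j]\le2w_{j-1}\quad(j\ge1).$$

These bounds sum to at most $1/5+4w_0=1$. Theorem 1 gives

$$E_k\min(U,a)\le\tfrac65\min(a,a_0)+2\sum_{j=1}^J\min(F_j,aw_{j-1}).$$

If $a<a_0$, the sum is at most $2aw_0\le2F(a)$. If $a_{l-1}\le a<a_l$, split it into three parts:

- The terms with $j<l$ total at most $2F_{l-1}\le2F(a)$.
- Any terms with $j>l$ total at most $2aw_l\le2F(a)$.
- Term $l$ is at most $2F(a)$, because $F_l=2F_{l-1}$ or $w_{l-1}=2w_l$.

The risk is thus at most $18F(a)$. Let $\varepsilon\downarrow0$ and apply Lemma 2.

### F.2 All Losses: Upper Bound

Let $q$ be uniform, let $\hat Y_0$ be its Bayes label, and write $u=U_q$. Put $L(g)=KE_q\min(1,u/g)$. Every loss satisfies $\varphi(g)\min(1,u/g)\le\varphi(u)$, so $\varphi(g)L(g)\le KR_\varphi$. If $L(1)>1$, the trivial predictor suffices.

Otherwise fix $\varepsilon\in(0,1)$, and let $g_0$ be the least $g\in[\varepsilon,1]$ with $L(g)\le1$. Either $g_0=\varepsilon$ or $L(g_0)=1$, so $\varphi(g_0)\le\varphi(\varepsilon)+KR_\varphi$.

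Set $G=g_0$ when $u\le g_0$. Otherwise round $u$ up to a finite grid, so that $u\le G\le\min(1,(1+\varepsilon)u)$. Then

$$E_q[\mathbf 1\{Y=k\}\Lambda\mid X]\le\min(1,u/g_0),$$

since the left side is at most $\mathbf 1\{u>g_0\}$ if $\hat Y_0=k$, and at most $u/G$ otherwise. It follows that $E_k\Lambda\le L(g_0)\le1$ and $E_k[\Lambda\varphi(G)]\le(1+\varepsilon)KR_\varphi$.

Theorem 1 gives one predictor with risk at most $\varphi(\varepsilon)+(2+\varepsilon)KR_\varphi$ for all losses. Let $\varepsilon\downarrow0$ and apply Lemma 2.

### F.3 All Losses: Lower Bound

List the unordered pairs of classes as $\{k_i,j_i\}$, for $1\le i\le N=K(K-1)/2$. For small $\delta>0$, put $a_i=\delta^{2(N+1-i)}$ and $m_i=\delta^ia_i$. Give input $z_i$ probability $\delta^i$ under class $k_i$ and probability $m_i$ under class $j_i$. Each class puts its remaining mass on a private input. Define

$$\varphi_i(u)=\frac{\min(u,a_i)}{m_i},\qquad\varphi^{(k)}=\sum_{i:\,k\in\{k_i,j_i\}}\varphi_i.$$

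The contribution of $z_l$ to $R_{\varphi_i}(q)$ is at most

$$\frac1{m_i}\min\big\{q_{j_l}m_l,\ a_i(q_{k_l}\delta^l+q_{j_l}m_l)\big\}.$$

This is at most $\delta$ for $l<i$, at most $2\delta$ for $l>i$, and at most $\min(q_{k_i},q_{j_i})+\delta$ for $l=i$. Private inputs contribute nothing. Since

$$\sum_{j\ne k}\min(q_k,q_j)\le\min\{(K-1)q_k,\,1-q_k\}\le\frac{K-1}K,$$

we obtain $R_{\varphi^{(k)}}\le(K-1)/K+O_K(\delta)$.

For any shift-proof predictor, Eq. 1 gives

$$E_k\min(U,a)=P_k(W=1,U\le a)+aP_k(U>a).$$

Consider the output at $z_i$. If $U>a_i$, class $k_i$ pays at rate $a_i\delta^i=m_i$. If $U\le a_i$, the label is wrong for at least one of the two classes, and each has mass at least $m_i$ at $z_i$. Hence $E_{k_i}\varphi_i(U)+E_{j_i}\varphi_i(U)\ge1$.

Summing over pairs gives $\sum_kE_k\varphi^{(k)}(U)\ge N$, so some $k$ has $E_k\varphi^{(k)}(U)\ge(K-1)/2$. For that loss, the ratio to the oracle's worst-case risk is at least $K/2-O_K(\delta)$. Let $\delta\downarrow0$. □
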